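# The Number of Rotations Needed for Gaussian Channel Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly random rotation lowers the excess information of Gaussian channel simulation with scalar dithered quantizers from 0.521 to 0.255 bits per dimension. This paper determines what is possible when the rotation takes only $e^{n\rho}$ values, with no limit on the randomness used for steps, shifts and dithers. As the dimension $n$ grows, the least excess information is an explicit function of $\rho$. It can be approached with KL divergence $O(n^{-1})$ and cannot be beaten with divergence $o(n)$. Subexponentially many rotations give no gain, and the full gain takes $(\pi e/6)^{n/2+o(n)}$ rotations. The full gain is also attainable with exactly Gaussian noise, for which $(\pi e^3/6)^{n/2+o(n)}$ rotations are necessary and sufficient. We also prove lower bounds for other lattices and for continuous families of rotations.

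## I. Introduction

In channel simulation, an encoder that observes $X$ sends a short message from which a decoder produces a sample of $P_{Y|X}$. The Gaussian channel is a central case in learned compression and differential privacy [1], [2]. General methods come within a logarithmic term of $I(X;Y)$ [3], but their running time is exponential in the information sent.

Dithered quantization [4] is a fast alternative. With a random step, a scalar quantizer produces exactly Gaussian noise [5] at a cost of at most 0.521 bits above the mutual information. This *layered* quantizer is optimal in one dimension at high resolution [6]. Kobus, Theis and Gündüz [7] apply a Haar rotation to $n$ coordinates before quantizing, and approach 0.255 bits per dimension with KL divergence $O(n^{-1})$. Their simulation is inexact, which is an obstacle in privacy applications [2]. Adding a rejection loop gives exact simulation at a lower rate [8], with a number of trials that grows exponentially with the dimension.

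This work asks how many rotations the gain in [7] requires. The rotation is the only part of that scheme that couples the coordinates, and both terminals must store it or regenerate it from a seed. So far the two extremes have been analyzed, a single rotation and all of $SO(n)$. We find the whole curve between them.

The closest results of this kind are the trade-off between communication and common randomness of Cuff [9] and its exact counterpart of Yu and Tan [10], who showed that exactness can cost more. They count all shared randomness and allow arbitrary encoders. We count only rotations and keep the quantizer, so our lower bounds concern this architecture and do not apply to [3] or [8]. Guarantees for randomized Hadamard transforms such as [11] concern a few coordinates at a time, whereas we need the joint law of all $n$.

Our contributions are the following:

- For scalar quantizers, we give the optimal asymptotic trade-off between the number of rotations and the excess information (Theorem 3).
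- For every lattice, we bound the number of rotations needed to reach the rate in [7]. For approximate simulation the bound is tight for $\mathbb Z$, $A_2$, $D_4$, $E_8$ and the Leech lattice (Theorem 7).
- We construct an exact scalar scheme at $0.255+o(1)$ bits, with no rejection loop. Exactness multiplies the required number of rotations by $e^{n+o(n)}$ (Theorem 8).
- We show that a family of rotations of covering dimension $\nu$ gains at most $O(\sqrt{\nu/n})+o(1)$ over layered quantization, for scalar schemes with divergence $o(n)$ (Theorem 10).

**Notation.** Information is in nats unless bits are specified. The standard Gaussian law in any dimension is $\gamma$, its density is $\varphi$, and $G\sim\gamma$. We write $\mathcal D(W)=\mathbf D_{KL}(P_W\|\gamma)$, $h$ for differential entropy and $\|\cdot\|$ for the Euclidean norm. The variable $U$ has independent coordinates uniform on $[-1/2,1/2)$.

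## II. Dithered Quantization with Finitely Many Rotations

Fix a lattice $\Lambda\subset\mathbb R^m$ with nearest-point map $q_\Lambda$ and a Voronoi cell of volume one. Let $V$ be uniform on the cell, and put $\sigma^2=\mathbf E\|V\|^2/m$. We split $\mathbb R^n$ into $k=n/m$ blocks.

A *scheme* is specified by a rotation $R\in SO(n)$, steps $S_1,\dots,S_k>0$ and shifts $Z_1,\dots,Z_k\in\mathbb R^m$. These are shared and independent of $X$, and they may have any joint law with $\mathbf E|\ln S_i|<\infty$. With independent shared dithers $V_i'\sim V$, the encoder sends
$$K_i=q_\Lambda\big((R^\top X)_i/S_i-V_i'\big).$$
The decoder applies $R$ to the vector with blocks $S_i(K_i+V_i')+Z_i$. By the basic property of subtractive dither,
$$Y-X=RW,\qquad W_i=S_iV_i+Z_i,$$
where the $V_i\sim V$ are independent of each other and of $(X,R,S,Z)$. The scheme is *scalar* if $\Lambda=\mathbb Z$.

Let $M$ be the number of values of $R$. The divergence and the excess information of the scheme are
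$$\Delta=\mathcal D(RW),\qquad \eta=\tfrac12\ln(2\pi e)-\frac1k\sum_i\mathbf E\ln S_i .$$
This $\eta$ is the measure used in [7, Sec. VI]. By [4], the coding cost is
$$H(K|R,S,Z,V')=h(Y|R,S,Z)-m\sum_i\mathbf E\ln S_i.$$
It is at most $I(X;Y)+n\eta$ when $\mathbf E\|W\|^2=n$, as in all our constructions. For $X\sim\mathcal N(0,PI_n)$ it is at least $\frac n2\ln P+n\eta$. Hence lower bounds on $\eta$ also bound the actual overhead as $P\to\infty$.

The layered quantizer uses independent copies of a step $S_L$ with $S_L^2/4\sim\chi_3^2$, so that $S_LU\sim\gamma$. It has $M=1$ and $\Delta=0$. Since $\mathbf E\ln|U|=-\ln(2e)$, its excess information is
$$\eta_L=\tfrac12\ln(2\pi e)-\ln(2e)-\mathbf E\ln|G_1|\approx0.521\text{ bits}.$$
The rates reported in [7] are $\eta_\Lambda=\frac12\ln(2\pi e\sigma^2)$. In particular $\eta_{\mathbb Z}=\frac12\ln(\pi e/6)\approx0.255$ bits.

**Definition 1.** A pair $(\rho,\eta_0)$ is *achievable* if there are schemes with $n\to\infty$, $\ln M\le n\rho+o(n)$, $\eta\le\eta_0+o(1)$ and $\Delta=o(n)$. It is *exactly achievable* if this can be done with $\Delta=0$.

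Let $(\bar W,\bar S,\bar V,\bar Z)$ be the variables of a uniformly chosen block, and let $\tau^2=\mathbf E\|\bar W\|^2/m$. Then $\bar W=\bar S\bar V+\bar Z$, with $\bar V$ independent of $(\bar S,\bar Z)$.

**Proposition 2.** If $\Delta<\infty$, then $\ln\tau\le\sqrt{\Delta/n}$ and
$$\mathcal D(\bar W/\tau)\le\mathcal D(\bar W)\le\frac{\mathcal D(W)}k\le\frac{\Delta+\ln M}k. \tag{1}$$

*Proof.* Finite divergence from $\gamma$ implies a finite second moment, and
$$\Delta=\mathcal D(RW/\tau)+\tfrac n2(\tau^2-1-2\ln\tau).$$
The last term is nonnegative, and it is at least $n\ln^2\tau$ when $\tau\ge1$. This bounds $\tau$. The same identity for $\bar W$ gives the first inequality in (1).

The second inequality follows from convexity and from superadditivity of divergence with respect to a product law. For the third, convexity and the rotational invariance of $\gamma$ give
$$\mathcal D(W)\le\mathbf E\,\mathbf D_{KL}(P_{W|R}\|\gamma)=\mathbf E\,\mathbf D_{KL}(P_{RW|R}\|\gamma)=\Delta+I(R;RW),$$
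and $I(R;RW)\le\ln M$. ∎

## III. Outline of the trade-off

### A. Integer lattice

For $a>0$ and $\rho\ge0$, define
$$F(a)=1+\int_1^\infty y^ae^{-3a(y^2-1)/2}\,dy,$$
$$\Psi(a)=\frac{a+1}2\ln\frac{\pi e(a+1)}{6a}-\frac12-\ln F(a),\qquad 
\eta^*(\rho)=\sup_{a>0}\frac{\Psi(a)-\rho}a .$$

**Theorem 3.** For scalar schemes, $(\rho,\eta_0)$ is achievable if and only if $\eta_0\ge\eta^*(\rho)$. More precisely:

1. Every scalar scheme with finite $M$ and $\Delta$ satisfies
$$\eta\ge\eta^*\Big(\frac{\ln M+\Delta}n\Big)-\sqrt{\Delta/n}.$$
2. For fixed $\rho\ge0$ and $\epsilon>0$ and all large $n$, there are scalar schemes with $M\le e^{n(\rho+\epsilon)}$, $\eta\le\eta^*(\rho)+\epsilon$ and $\Delta=O(n^{-1})$.
3. We have $\eta^*(0)=\eta_L$, and $\eta^*(\rho)=\eta_{\mathbb Z}$ for $\rho\ge\eta_{\mathbb Z}$.

Thus a rotation generated from a seed of $o(n)$ bits cannot improve on layered quantization while keeping $\Delta=o(n)$. On the other hand, Table I shows that less than a quarter of the full rotation rate gives more than three quarters of the gain. Taking $a=1$, the least achievable value of $\rho+\eta_0$ is $\ln(\pi\sqrt e/4)\approx0.373$ bits.

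**Table I.** Points on the optimal curve, in bits per dimension. The supporting line has slope $-1/a$.

| $a$ | $\to0$ | 0.2 | 1 | 3 | 5 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\rho$ | 0 | 0.008 | 0.060 | 0.130 | 0.163 | 0.255 |
| $\eta^*(\rho)$ | 0.521 | 0.418 | 0.313 | 0.271 | 0.262 | 0.255 |

The theorem is proved at the end of Section IV.

### B. The extremal noise

By Proposition 2, we want the largest steps among noises with a given divergence from $\gamma$. Put
$$g(y)=\begin{cases}0,&|y|\le1,\\ \ln|y|-\frac32(y^2-1),&|y|>1,\end{cases}\qquad v=\frac{a+1}{3a}.$$
Let $Y_a$ have density $e^{ag}/(2F(a))$, and let $W_a=Y_a/\sqrt v$.

The function $(1+a-3ay^2)e^{ag(y)}$ integrates to $1$ over $[0,1]$. On $(1,\infty)$ it is the derivative of $ye^{ag(y)}$, so it integrates to $-1$ there. Hence $\mathbf EY_a^2=v$ and $\mathbf EW_a^2=1$.

The density of $Y_a$ is symmetric, unimodal and constant on $[-1,1]$. Cutting it into horizontal layers gives $W_a=S_aU$ with $S_a$ independent of $U$ and $\sqrt v\,S_a\ge2$.

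**Proposition 4.** Let $W=SU+Z$ be scalar, with $U$ independent of $(S,Z)$, $\mathbf E|\ln S|<\infty$ and $\mathbf EW^2=1$. For every $a>0$,
$$\mathcal D(W)+a\big(\tfrac12\ln(2\pi e)-\mathbf E\ln S\big)\ge\Psi(a),$$
with equality for $W_a=S_aU$.

*Proof.* Let $f(y)=g(y)+\frac32(y^2-1)$. This function is even and increasing in $|y|$, so its average over an interval of length $2b$ is smallest on $[-b,b]$. That average equals $\ln b-1$ for $b\ge1$, and equals $(b^2-3)/2\ge\ln b-1$ for $b\le1$. Therefore
$$\ln s\le\mathbf Ef(sU+z)+\ln(2e),$$
with equality if $z=0$ and $s\ge2$.

Apply this to $Y=\sqrt v\,W$. Since $\frac32(v-1)=\frac1{2a}-1$,
$$\mathbf E\ln S+\tfrac12\ln v\le\mathbf Eg(Y)+\tfrac1{2a}+\ln2. \tag{2}$$
The inequality $\mathbf D_{KL}(P_Y\|P_{Y_a})\ge0$ reads
$$h(W)+\tfrac12\ln v\le\ln(2F(a))-a\,\mathbf Eg(Y). \tag{3}$$
Add $a$ times (2) to (3) and use $\mathcal D(W)=\frac12\ln(2\pi e)-h(W)$. Both (2) and (3) are equalities for $W_a$. ∎

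## IV. KL-divergence analysis

We next show that about $e^{\mathcal D(W)}$ rotations suffice to make $W$ nearly Gaussian. As in [7], a small perturbation matches the mean and variance of $\|W\|^2$. The Haar measure is then replaced by a finite set through soft covering [9], [12]. We use the following result.

**Theorem 5** (Bobkov, Chistyakov and Götze [13]). Let $\Sigma_k$ be a sum of $k$ i.i.d. real variables with finite fourth moment, and suppose $h(\Sigma_k)$ is finite for some $k$. Then $h(\Sigma_k)=\frac12\ln(2\pi e\operatorname{Var}\Sigma_k)-O(k^{-1})$.

**Proposition 6.** Let $W_0=S_0V+Z_0\in\mathbb R^m$, with $V$ independent of $(S_0,Z_0)$ and $\mathbf E|\ln S_0|<\infty$. Suppose that $\mathbf E\|W_0\|^2=m$, that $\operatorname{Var}\|W_0\|^2<2m$, and that $W_0$ has a density at most $Ce^{-b\|x\|^2}$ for some $C$ and some $b>1/2$. For fixed $\epsilon>0$ and all large $k$, there are schemes with
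$$\frac{\ln M}n\le\frac{\mathcal D(W_0)}m+\epsilon,\qquad \eta\le\tfrac12\ln(2\pi e)-\mathbf E\ln S_0+\epsilon,\qquad\Delta=O(n^{-1}).$$

*Proof.* *Perturbation.* Let $Z'$ be independent of $W_0$. It equals each of $\pm\sqrt{\delta m/\lambda}\,e_1$ with probability $\lambda/2$, and is zero otherwise. Let $W_1=\sqrt{1-\delta}\,W_0+Z'$. Then $\mathbf E\|W_1\|^2=m$ and
$$\operatorname{Var}\|W_1\|^2=(1-\delta)^2\operatorname{Var}\|W_0\|^2+4\delta(1-\delta)m\,\mathbf E\langle W_0,e_1\rangle^2+\delta^2m^2(\lambda^{-1}-1).$$
For small $\delta$, some $\lambda\in(0,1)$ makes this equal to $2m$. Passing from $W_0$ to $W_1$ increases $\eta$ and $\mathcal D/m$ by at most $-\frac12\ln(1-\delta)$, because independent noise does not decrease entropy. Fix $\delta$ so that this amount is below $\epsilon/2$.

The ratio $l=p_{W_1}/\varphi$ is bounded. Let $W$ consist of $k$ independent copies of $W_1$, let $L=p_W/\varphi$, and let $\bar L$ be the average of $L$ over spheres centered at the origin.

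*The radius.* Let $\Sigma=\|W\|^2$. The form of the chi-squared density and $\mathbf E\Sigma=n$ give
$$\mathbf E\ln\bar L(W)=\mathbf D_{KL}(P_\Sigma\|\chi_n^2)=h(\chi^2_n)-h(\Sigma)+\big(\tfrac n2-1\big)(\mathbf E\ln\chi_n^2-\mathbf E\ln\Sigma).$$
Since $l$ is bounded, $\Sigma$ has a bounded density for $k\ge2$. Both $\Sigma$ and $\chi_n^2$ have variance $2n$, so Theorem 5 gives $h(\chi_n^2)-h(\Sigma)\le O(n^{-1})$.

The variable $x=\Sigma/n-1$ has mean zero, variance $2/n$, and third and fourth moments $O(n^{-2})$. For $x\ge-1/2$ we have $\ln(1+x)=x-x^2/2+x^3/3+O(x^4)$. The event $x<-1/2$ has exponentially small probability. On it, Jensen's inequality gives $|\ln(1+x)|\le\frac1k\sum_i|\ln(\|W_i\|^2/m)|$, which is bounded in $L^2$. By Cauchy–Schwarz, this event contributes an exponentially small amount.

Hence $\mathbf E\ln(\Sigma/n)=-1/n+O(n^{-2})$. The same holds for $\chi_n^2$, and so
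$$\mathbf E\ln\bar L(W)=O(n^{-1}). \tag{4}$$

*The direction.* Draw $M=\lfloor\exp(k\mathcal D(W_1)+n\epsilon/2)\rfloor$ independent Haar rotations $R_j$. Let $R$ be uniform on this list and independent of $W$. Averaging over the list and applying Jensen's inequality to $R_2,\dots,R_M$,
$$\mathbf E\Delta=\mathbf E\ln\Big(\frac1M\sum_jL(R_j^\top R_1W)\Big)\le\mathbf E\ln\bar L(W)+\mathbf E\ln\Big(1+\frac{L(W)}{M\bar L(W)}\Big).$$
Let $0<t\le1/2$. Then $\ln(1+y)\le y^t/t$, and $\mathbf E\bar L(W)^{-2t}\le1$ because $\mathbf E\bar L(W)^{-1}\le1$. By Cauchy–Schwarz, the last term is at most
$$t^{-1}M^{-t}\big(\mathbf E\,l(W_1)^{2t}\big)^{k/2}.$$
As $t\to0$, $\ln\mathbf E\,l(W_1)^{2t}=2t\mathcal D(W_1)+o(t)$. The bound is therefore exponentially small for a small fixed $t$. By (4), some list has $\Delta=O(n^{-1})$. ∎

*Proof of Theorem 3.* Apply Proposition 4 to $\bar W/\tau$ and use Proposition 2. For every $a>0$,
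$$\frac{\ln M+\Delta}n+a\big(\eta+\sqrt{\Delta/n}\big)\ge\Psi(a).$$
This is part 1. Letting $n\to\infty$ for each fixed $a$ shows that $\eta_0\ge\eta^*(\rho)$ is necessary.

Put $\rho_a=\mathcal D(W_a)$ and
$$\eta_a=\tfrac12\ln(2\pi e)-\mathbf E\ln S_a=\tfrac12\ln(2\pi e)-\ln(2e)-\mathbf E\ln|W_a|.$$
Proposition 4 gives $\eta^*(\rho_a)=\eta_a$. Applied to $S_LU$ and $\sqrt{12}\,U$, it also gives $\eta^*(0)\le\eta_L$ and $\eta^*(\eta_{\mathbb Z})\le\eta_{\mathbb Z}$.

As $a\to0$, the density of $W_a$ tends to $\varphi$ and is dominated by $C(1+|x|)e^{-x^2/2}$. Thus $(\rho_a,\eta_a)\to(0,\eta_L)$. Since $\eta^*$ is nonincreasing, $\eta^*(0)=\eta_L$. As $a\to\infty$ we have $\Psi(a)/a\to\eta_{\mathbb Z}$, so $\eta^*\ge\eta_{\mathbb Z}$ everywhere. This proves part 3.

For part 2, use the layered quantizer if $\rho=0$. If $\rho\ge\eta_{\mathbb Z}$, use Proposition 6 with $W_0=\sqrt{12}\,U$, for which $\operatorname{Var}W_0^2=4/5$.

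Now let $0<\rho<\eta_{\mathbb Z}$. As $a\to\infty$, $W_a$ converges in law to $\sqrt{12}\,U$, so $\liminf\rho_a\ge\eta_{\mathbb Z}$ by lower semicontinuity of divergence. Since $\rho_a$ is continuous in $a$, we have $\rho=\rho_a$ for some $a$.

It remains to check that $W_a$ satisfies the hypotheses of Proposition 6. Its tail is proportional to $|x|^ae^{-(a+1)x^2/2}$, which gives the density bound. The function $\ln(p_{W_a}/\varphi)$ is concave in $x^2$ and tends to $-\infty$. Hence $p_{W_a}\ge\varphi$ exactly when $x^2$ lies in some interval $[y_1,y_2]$. The two densities have the same mass and second moment, so
$$\mathbf EW_a^4-3=\int(x^2-y_1)(x^2-y_2)(p_{W_a}-\varphi)\,dx<0.$$
This proves part 2, and a diagonal argument in $\epsilon$ gives achievability. ∎

## V. Other lattices

For a general lattice we study the end of the curve, where $\eta=\eta_\Lambda$. Approximate simulation is governed by typical points of the cell. Exact simulation must also accommodate its farthest points, so the covering radius $r=\sup\|V\|$ appears.

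**Theorem 7.** Fix a lattice $\Lambda$.

1. If $(\rho,\eta_\Lambda)$ is achievable, then $\rho\ge\eta_\Lambda$. The converse holds when $\operatorname{Var}\|V\|^2<2m\sigma^4$.
2. If $(\rho,\eta_\Lambda)$ is exactly achievable, then
$$\rho\ge\eta_\Lambda+\frac12\Big(\frac{r^2}{m\sigma^2}-1\Big). \tag{5}$$

*Proof.* Take a sequence of schemes achieving $(\rho,\eta_\Lambda)$, and put $T=\sigma^2\bar S^2$. By Proposition 2,
$$\mathbf E[T-1-\ln T]+\frac{\mathbf E\|\bar Z\|^2}m=\tau^2-1+2(\eta-\eta_\Lambda)\le o(1).$$
Hence $(\bar S,\bar Z)\to(1/\sigma,0)$ in probability. Lower semicontinuity and (1) give $\rho\ge\mathcal D(V/\sigma)/m=\eta_\Lambda$. The converse is Proposition 6 with $W_0=V/\sigma$.

Now suppose $\Delta=0$, and let $R_1,\dots,R_M$ be the values of $R$. For every Borel set $A$,
$$\mathbf P\{W\in A\}\le\sum_j\mathbf P\{RW\in R_jA\}=M\gamma(A).$$
Fix a subset $B$ of the cell with volume $\beta>0$, and let $V_B$ be uniform on $B$. Let $W'$ be $W$ conditioned on the event that all $V_i$ lie in $B$. Then $P_{W'}\le M\beta^{-k}\gamma$. As in (1), a uniformly chosen block $\bar W'$ satisfies
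$$\mathcal D(\bar W')\le\frac{\mathcal D(W')}{k}\le\frac{\ln M}k-\ln\beta.$$
The conditioning leaves the law of $(S,Z)$ unchanged, so $\bar W'$ converges in law to $V_B/\sigma$. Moreover,
$$\mathcal D(V_B/\sigma)=-\ln\beta+m\big(\eta_\Lambda-\tfrac12\big)+\frac{\mathbf E\|V_B\|^2}{2\sigma^2}.$$
Lower semicontinuity gives $\rho\ge\eta_\Lambda-\frac12+\mathbf E\|V_B\|^2/(2m\sigma^2)$. Let $B$ shrink to a farthest point of the cell. ∎

The variance condition holds for every lattice in Table II. For the first four, it follows from the moments in [7, Table I], which are listed there per dimension.

For the Leech lattice, $\|V\|^2\le2$ [14]. Comparison with the volume of a ball gives $\mathbf P\{\|V\|^2\le u\}\le(u/u_0)^{12}$, where $u_0=(12!)^{1/12}/\pi\approx1.6835$. Therefore
$$\operatorname{Var}\|V\|^2\le\mathbf E(\|V\|^2-u_0)^2\le(2-u_0)^2+\frac{u_0^2}{91}<0.14,$$
while $2m\sigma^4\ge(12u_0/13)^2/12>0.2$.

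**Table II.** Rotation rates needed to reach $\eta_\Lambda$, in bits per dimension. The Leech column uses the numerical second moment quoted in [7].

| | $\mathbb Z$ | $A_2$ | $D_4$ | $E_8$ | $\Lambda_{24}$ |
|---|---|---|---|---|---|
| $\operatorname{Var}\lVert V\rVert^2/(m\sigma^4)$ | 0.80 | 0.69 | 0.56 | 0.39 | $<1.4$ |
| $r^2/(m\sigma^2)$ | 3 | 12/5 | 30/13 | 1620/929 | 1.27 |
| Approximate, optimal rate | 0.255 | 0.227 | 0.194 | 0.146 | 0.08 |
| Exact, lower bound (5) | 1.697 | 1.237 | 1.137 | 0.683 | 0.28 |

## VI. Exact simulation

For the integer lattice, the bound (5) is attained.

**Theorem 8.** For scalar schemes, $(\rho,\eta_{\mathbb Z})$ is exactly achievable if and only if $\rho\ge\eta_{\mathbb Z}+1=\frac12\ln(\pi e^3/6)$.

We fit a mixture of large rotated cubes under the Gaussian density and fill the remainder with small cubes. Obtaining exactness from pointwise domination follows [10], and the dyadic filling is due to Li and El Gamal [15].

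Let $\xi\sim\mathcal N(0,6/5)$, $S=\sqrt{12}\,e^{\xi/(2\sqrt n)}$ and $A=(\ln n)^{1/3}$. Consider the density of $SU\in\mathbb R^n$ restricted to the event $|\xi|\le A$,
$$p(x)=\mathbf E\big[S^{-n}\,\mathbf 1\{|\xi|\le A,\ \|x\|_\infty\le S/2\}\big].$$

**Proposition 9.** For large $n$, the spherical average of $p$ is at most $(1+n^{-1/3})\varphi$ everywhere.

The proof is in the Appendix.

*Proof of Theorem 8.* Necessity is (5). For sufficiency, let $n$ be large.

*Choosing the rotations.* On $|\xi|\le A$ we have $S=\sqrt{12}+o(1)$. Hence $p$ is supported in the ball of radius $2\sqrt n$, and
$$\frac p\varphi\le B:=\max_{|\xi|\le A}\ (2\pi)^{n/2}S^{-n}e^{nS^2/8}=e^{n(\eta_{\mathbb Z}+1)+o(n)}.$$
Draw $M=\lceil n^3B\rceil$ independent Haar rotations and put $p_M(x)=\frac1M\sum_jp(R_j^\top x)$. For fixed $x$, the ratio $p_M(x)/\varphi(x)$ is an average of independent variables in $[0,B]$. By Proposition 9 and the multiplicative Chernoff bound, it exceeds $(1+n^{-1/3})^2$ with probability at most $e^{-n^{7/3}/3}$.

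Let $\delta=n^{-2}$, and take a $\delta$-net of the ball with $e^{O(n\ln n)}$ points. By a union bound, we can fix rotations for which the ratio is at most $(1+n^{-1/3})^2$ at $(1-\delta)x'$ for every net point $x'$.

Suppose $\|x-x'\|\le\delta$. If $x$ lies in a centered rotated cube of side $S\ge2$, then so does $(1-\delta)x'$, because $(1-\delta)(S/2+\delta)\le S/2$. Thus $p_M(x)\le p_M((1-\delta)x')$. On the ball we also have $\varphi((1-\delta)x')=(1+O(n^{-1}))\varphi(x)$. It follows that
$$w:=\varphi-(1-n^{-1/4})p_M\ge0\quad\text{everywhere}.$$
The mass of $w$ is $\epsilon\le n^{-1/4}+\mathbf P\{|\xi|>A\}=o(1/\ln n)$.

*Filling the remainder.* For $j\ge0$, let $w_j(x)$ be the infimum of $w$ over the dyadic cube of side $s=2^{-j}$ containing $x$. Put $w_{-1}=0$.

Replacing $\varphi$ by its infimum on each dyadic cube loses mass at most $ns$, since each one-dimensional factor loses at most $s$. The dyadic cubes that meet a rotated cube of side $S\ge2$ lie in the concentric cube of side $S+2s\sqrt n$. So replacing $p_M$ by its supremum adds mass at most $(1+s\sqrt n)^n-1$, which is at most $2n^{3/2}s$ when $n^{3/2}s\le1$. Consequently, for all $j\ge0$,
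$$\int(w-w_j)\le\min(\epsilon,\,3n^{3/2}2^{-j}). \tag{6}$$

Therefore, almost everywhere,
$$\varphi=(1-n^{-1/4})p_M+\sum_{j\ge0}(w_j-w_{j-1}).$$
Each $w_j-w_{j-1}$ is a nonnegative combination of uniform densities on dyadic cubes. Such a density is produced by $R=I$, all steps equal to $2^{-j}$, and $Z$ equal to the center of the cube. The decomposition thus defines a law of $(R,S,Z)$ with $\Delta=0$ and at most $M+1$ rotations.

The large cubes contribute $\ln\sqrt{12}+o(1)$ to $\mathbf E\ln S_i$. The dyadic cubes contribute
$$-\ln2\sum_{j\ge0}j\int(w_j-w_{j-1})=-\ln2\sum_{j\ge0}\int(w-w_j).$$
By (6), this is $O(\epsilon\ln n+n^{-1})=o(1)$ in absolute value. Hence $\eta\to\eta_{\mathbb Z}$. ∎

## VII. Continuous families of rotations

A family with a few real parameters contains infinitely many rotations, so Theorem 3 does not cover it. Say that a family has *covering dimension* at most $\nu$ if, for every $0<\epsilon\le1$, it contains an $\epsilon$-net in operator norm with at most $(3/\epsilon)^\nu$ elements.

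**Theorem 10.** There is an absolute constant $C$ such that every scalar scheme whose rotation lies in a family of covering dimension at most $\nu$ satisfies
$$\eta\ge\eta_L-C\sqrt{(\nu+\Delta)/n}.$$

The proof, given in the Appendix, uses chaining of mutual information as in [16].

The square root cannot be improved. Mix $\sqrt{12}\,U$ with weight $t$ into $S_LU$. The mixture has divergence $O(t^2)$, by the $\chi^2$ bound, and excess information $\eta_L-t(\eta_L-\eta_{\mathbb Z})$. Proposition 4 then gives $\eta^*(\rho)\le\eta_L-c\sqrt\rho$ for small $\rho$ and some $c>0$. By Theorem 3, families of at most $3^\nu$ rotations match the bound up to a constant when $\nu/n$ is small and fixed.

As an example, suppose one rotation from $SO(d)$ is reused on $T$ vectors, so that $n=dT$. The resulting block-diagonal matrices lie in the unit ball of a normed space of dimension $d^2$, so we may take $\nu=d^2$. If the joint noise has divergence $o(n)$, the gain over layered quantization is at most $C\sqrt{d/T}+o(1)$. The gain therefore vanishes when $T/d\to\infty$, however the steps and shifts are designed.

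## VIII. Conclusion

We determined the optimal asymptotic trade-off between the number of rotations and the excess information for scalar rotated dithered quantization. At the rate of [7], exact simulation is possible and costs one more nat of rotation randomness per dimension. Our sets of rotations come from random selection, and explicit sets with fast multiplication remain to be found. The rest of the exact trade-off curve is also open, as is the tightness of (5) for higher-dimensional lattices.

## Appendix

### A. Proof of Proposition 9

We compare the densities of the log-radius $y=\sqrt n\ln(\|x\|^2/n)$. Under $\gamma$, Stirling's formula gives
$$u_G(y)=c_ne^{-nJ(y/\sqrt n)},\qquad J(t)=\tfrac12(e^t-1-t),\qquad c_n=\frac{1+O(n^{-1})}{\sqrt{4\pi}}.$$
Under $p$, the density $u$ is that of $\xi+\zeta$ restricted to $|\xi|\le A$, where $\zeta=\sqrt n\ln(12\|U\|^2/n)$.

It suffices to show $u\le(1+n^{-1/3})u_G$. This gives the claim at almost every radius. It extends to every radius because the spherical average of $p$ is nonincreasing in the radius and constant near the origin.

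*The center.* We have $\operatorname{Var}(12U_1^2)=4/5$. By the Berry–Esseen theorem and a change of variable, the distribution function of $\zeta$ is uniformly within $O(n^{-1/2})$ of that of $\mathcal N(0,4/5)$. The density of $\xi$ has bounded variation, so
$$u(y)\le(4\pi)^{-1/2}e^{-y^2/4}+O(n^{-1/2}).$$
Let $A'=(\ln n)^{2/5}$. For $|y|\le A'$, the first term equals $(1+n^{-1/2+o(1)})u_G(y)$ at most, and $u_G(y)\ge n^{-o(1)}$. The claim follows in this range.

*The tails.* Since $\zeta\le\sqrt n\ln3$, we may assume $y\le2\sqrt n$. Put
$$\theta(t)=\tfrac12(1-e^{-t}),\qquad b(t)=\frac{\mathbf Ee^{12\theta(t)U_1^2}}{\mathbf Ee^{\theta(t)G_1^2}}=e^{-t/2}\,\mathbf Ee^{12\theta(t)U_1^2}.$$
Because $G_1\sim S_LU_1$ and $\mathbf ES_L^2=12$, Jensen's inequality gives $b(t)<1$ for $t\ne0$. Also $b(t)=1-\frac3{20}t^2+o(t^2)$ near zero, and $b(t)\to\sqrt{\pi/6}<1$ as $t\to-\infty$. Hence, for some $c>0$ and all $t\le2$,
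$$b(t)\le e^{-c\min(t^2,1)},\qquad |J'(t)|\le4\min(|t|,1).$$

For $|y|>A'$, set $t=(y-A\operatorname{sgn}y)/\sqrt n$. The density of $\xi$ is below one, so the Chernoff bound with parameter $\theta(t)$ gives
$$u(y)\le\mathbf P\{|\zeta-y|\le A\}\le e^{-nJ(t)}b(t)^n.$$
With $\mu=\min(|y|,\sqrt n)\ge A'$, we obtain for large $n$
$$\frac{u(y)}{u_G(y)}\le c_n^{-1}\exp\big(4A\mu-c\mu^2/4\big).$$
This tends to zero uniformly, since $A=o(A')$. ∎

### B. Proof of Theorem 10

Assume $\Delta<\infty$. Put $N=RW$ and $d=(\nu+\Delta)/n$. A centered interval minimizes the average of $\ln|x|$, so $\ln s\le\mathbf E\ln|sU+z|+\ln(2e)$. Hence
$$\eta_L-\eta\le\Gamma:=\frac1n\sum_i\mathbf E\ln|W_i|-\mathbf E\ln|G_1|.$$
If $d\ge1$, Jensen's inequality and Proposition 2 give $\Gamma\le\ln\tau+1\le2\sqrt d$. So assume $d<1$.

*Setup.* For $j\ge0$, define
$$u_j=2^{-j},\qquad f_j(x)=\tfrac12\ln(x^2+u_j^2),\qquad F_j(x)=\frac1n\sum_if_j(x_i)-\mathbf Ef_j(G_1).$$
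Then $|f_j'|\le1/(2u_j)$, $|f_j''|\le u_j^{-2}$ and $f_j'(0)=0$. Let $R_j$ be a point nearest to $R$ in a $u_j^3$-net of the stated size, and let $a_j=\mathbf EF_j(R_j^\top N)$.

We have $\ln|x|\le f_j(x)$, $\mathbf Ef_j(G_1)\to\mathbf E\ln|G_1|$, and $|F_j(W)-F_j(R_j^\top N)|\le u_j^2\|N\|$. Therefore $\Gamma\le\liminf_ja_j$.

The sizes of the nets give $H(R_j,R_{j+1})\le5(j+1)\nu$. With $d_j=5(j+1)d$,
$$\mathbf E\,\mathbf D_{KL}(P_{N|R_j,R_{j+1}}\|\gamma)=\Delta+I(N;R_j,R_{j+1})\le nd_j. \tag{7}$$
Talagrand's inequality [17] states that any law $P$ can be coupled with $\gamma$ at mean squared distance at most $2\mathbf D_{KL}(P\|\gamma)$. Applied conditionally, it yields $G\sim\gamma$, independent of $(R_j,R_{j+1})$, with $\mathbf E\|N-G\|^2\le2nd_j$. Since $F_0$ is $1/(2\sqrt n)$-Lipschitz, $a_0\le\sqrt{d_0}$.

*Refining the rotation.* Let $Q(x)=F_j(R_{j+1}^\top x)-F_j(R_j^\top x)$. The two rotations differ by at most $2u_j^3$ in operator norm, so $\|\nabla Q(x)\|\le4u_j\|x\|/n$. Since $\mathbf EQ(G)=0$,
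$$\mathbf EQ(N)\le\frac{4u_j}n\,\mathbf E\Big[\big(\|G\|+\tfrac12\|N-G\|\big)\|N-G\|\Big]\le4u_j\big(\sqrt{2d_j}+d_j\big). \tag{8}$$

*Refining the function.* Let $\psi=f_{j+1}-f_j$. Then $-\ln2\le\psi\le0$ and $\int|\psi|=\pi u_j/2$, so $\mathbf E\psi(G_1)^2\le u_j$. The inequality $e^y\le1+y+y^2/2$ for $y\le0$ gives
$$\ln\mathbf Ee^{\lambda(\psi(G_1)-\mathbf E\psi(G_1))}\le\lambda^2u_j/2\qquad(\lambda>0).$$
By the Donsker–Varadhan inequality and (7),
$$\mathbf E(F_{j+1}-F_j)(R_{j+1}^\top N)\le\inf_{\lambda>0}\Big(\frac{d_j}\lambda+\frac{\lambda u_j}2\Big)=\sqrt{2u_jd_j}. \tag{9}$$

The left sides of (8) and (9) add up to $a_{j+1}-a_j$. Summing over $j$ and using $d<1$ gives $\sup_ja_j\le C\sqrt d$. ∎
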